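# Mini-batch kernel $k$-means can walk uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the truncated mini-batch kernel $k$-means algorithm of Jourdan and Schwartzman can *increase* the clustering cost when it runs for a fixed number of iterations. Let $b$ be the batch size, $\tau$ the truncation window and $\gamma$ the largest norm of a point in feature space. Put $\eta=\max\{b^{-1/2},e^{-\lambda\tau/b}\}$, where $\lambda=2.4554\ldots$ is explicit. For $T$ at least a constant times $1/\eta$, the worst-case expected increase within $T$ iterations is $\Theta(\gamma^2\min\{1,T\eta^2\})$. So sampling noise and truncation errors both accumulate linearly, although the algorithm forgets old batches exponentially fast.

In particular, losing at most $\epsilon$ over $\gamma^2/\epsilon$ iterations takes a batch of size $\Theta(\gamma^4/\epsilon^2)$ and a window of size $\frac b\lambda\ln(\gamma^2/\epsilon)\pm O(b)$. Our hard instance is a gear train with logarithmically many centers, driven by the algorithm's own errors.

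## 1 Introduction

Mini-batch $k$-means (Sculley, 2010) replaces the passes of Lloyd's algorithm by updates on small random samples. Jourdan and Schwartzman (2024), henceforth JS, made it practical for kernels by combining two ingredients. One is the learning rate of Schwartzman (2023), which does not decay. The other is *truncation*: a center keeps only about the last $\tau$ points assigned to it.

JS show that for $\tau=\lceil b\ln^2(28\gamma/\epsilon)\rceil$ the discarded part of a center always has norm at most $\epsilon/28$. Their main theorem uses a stopping test, which ends the run when the improvement on a batch is below $\epsilon$. For normalized kernels ($\gamma=1$), it gives termination in $O(1/\epsilon)$ iterations with batches of size $\widetilde O(\epsilon^{-2})$. Their experiments instead run a fixed number of iterations, and succeed even with $\tau\ll b$. We ask how small $b$ and $\tau$ can be in that setting.

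**Problem statement.** Lloyd's algorithm never returns centers worse than those it was given, which is why it inherits the guarantees of its initialization. We measure how badly this property can fail. Let $f_X$ be the $k$-means cost, and let $\mathcal C_{t+1}$ be the centers after $t$ iterations without the stopping test. Define

$$\mathrm{Loss}(T,b,\tau)=\sup\ \gamma^{-2}\big(E[f_X(\mathcal C_{t+1})]-f_X(\mathcal C_1)\big).$$

The supremum is over $t\le T$, all $k$, all datasets and kernels, and all initial centers that are convex combinations of the data. The case $\tau=\infty$ is the untruncated algorithm.

**The two sources of error.** Sampling perturbs a center by about $b^{-1/2}$ per iteration. To quantify truncation, let

$$\Lambda(p)=\frac1p\ln\frac1{1-\sqrt p},\qquad \lambda=\min_{0<p<1}\Lambda(p)=2.4554\ldots,$$

where the minimum is attained at $p^*\approx0.5117$. Throughout the paper,

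$$\delta=e^{-\lambda\tau/b},\qquad \eta=\max\{b^{-1/2},\delta\}.$$

If the partition never changed, these errors would cost $O(\gamma^2\eta^2)$ no matter how long the algorithm ran. Our main result is that the worst case is larger by a factor of $T$.

**Theorem 1.** *There is an absolute constant $K_0$ such that the following holds for all $b,\tau,T$.*

1. *$\mathrm{Loss}(T,b,\tau)=O(\min\{1,T\eta^2\})$.*
2. *If $T\ge K_0/\eta$, then $\mathrm{Loss}(T,b,\tau)=\Omega(\min\{1,T\eta^2\})$. This already holds for the linear kernel, with $k$ and the dimension both $O(\log(\eta T))$.*

Suppose $\rho=\gamma^2/\epsilon$ exceeds a large constant and $T\ge\rho$. If $\eta^2\ge c/(T\rho)$ then $T\eta\ge\sqrt c$, so part (2) applies for large $c$. Hence the thresholds for keeping the expected increase below $\epsilon$ are

$$b=\Theta(T\rho),\qquad \tau=\frac{b}{2\lambda}\ln(T\rho)\pm O(b).$$

Take $T=\Theta(\rho)$, the iteration bound of JS. For this goal, their batch size for normalized kernels is optimal up to logarithms. Their window can be shortened by one logarithmic factor and no further, and its leading constant is $1/\lambda$.

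The theorem also shows that no window independent of $T$ is safe. Fix any ratio $\tau/b$ and let $b$ be large. On our instance, within $O(\delta^{-2})$ iterations the expected cost of the truncated algorithm exceeds that of the untruncated one by $\Omega(\gamma^2)$. The truncation lemma of JS compares centers built from the same assignments, and it therefore cannot be extended to separate runs of the two algorithms.

Theorem 1 does not contradict the main theorem of JS, since it concerns runs without the stopping test. A much simpler example shows that the test does not rescue short windows.

**Theorem 2.** *Let $\epsilon$ be small, $b\ge K_1\epsilon^{-2}\ln(1/\epsilon)$ and $\delta^2\ge K_1\epsilon$, where $K_1$ is an absolute constant. There is an instance with $k=3$, a normalized kernel and optimal cost $0$ on which the following holds with probability at least $1-\epsilon$. With the stopping test, the untruncated algorithm returns cost at most $2\epsilon$, and the truncated algorithm returns cost $\Omega(\delta^2)$.*

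These are worst-case statements. We choose the initial centers rather than drawing them by $k$-means++, and we do not optimize the hidden constants.

Section 4 proves the upper bound. Section 5 builds the hard instance and Section 6 analyzes it. Theorem 2 is proved in the appendix.

## 2 Related work

Tang and Monteleoni (2017) and So, Mahajan and Dasgupta (2022) prove convergence of stochastic $k$-means with decaying learning rates. The closest works to ours are Schwartzman (2023) and JS. They give sufficient parameters for the non-decaying rate under a stopping test, and neither proves a lower bound. Assylbekov (2026) gives a small example on which another mini-batch variant ends with a higher cost than Lloyd's algorithm. We know of no earlier lower bound on the truncation window, or on the rate at which the cost can grow.

Long runs of Lloyd's algorithm were constructed by Arthur and Vassilvitskii (2006) and Vattani (2011). Like Vattani, we use a chain of gadgets whose speeds differ by factors of two. In those constructions the cost decreases at every step.

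Our landscape has an almost flat path along which the cost rises substantially, in the spirit of Whitney (1935). Ríos-Zertuche (2020) used Whitney's idea to obtain pathological subgradient sequences for specially designed Lipschitz functions. We also borrow angle doubling from Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012), and the rectification of noise by asymmetric teeth from Brownian motors (Reimann, 2002). Our difficulty is that the function must be a $k$-means cost, and the errors must be the ones the algorithm really makes.

## 3 Preliminaries

The input is a tuple $X$ of points, possibly with repetitions, and a feature map $\phi$ into a Hilbert space. Let $\gamma=\max_{x\in X}\|\phi(x)\|$. For a tuple $A$ of points and centers $\mathcal C=(\mathcal C^j)_{j\in[k]}$, write

$$cm(A)=\frac1{|A|}\sum_{x\in A}\phi(x),\qquad f_A(\mathcal C)=\frac1{|A|}\sum_{x\in A}\min_j\|\phi(x)-\mathcal C^j\|^2.$$

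The *cell* of a center is the set of points nearest to it, with ties broken by a fixed rule.

**The algorithm.** Iteration $t$ draws a batch of $b$ independent uniform points of $X$. We describe the update of one center and omit its index. Let $B_t$ be the part of the batch in its cell, and put $b_t=|B_t|$ and $\alpha_t=\sqrt{b_t/b}$. Let $Q_t$ be the shortest interval of iterations ending at $t$ with $\sum_{s\in Q_t}b_s\ge\tau$, or $[t]$ if there is none. Then

$$\mathcal C_{t+1}=\sum_{s\in Q_t}\alpha_s\,cm(B_s)\prod_{s<s'\le t}(1-\alpha_{s'})+\mathbf 1[1\in Q_t]\ \mathcal C_1\prod_{s\le t}(1-\alpha_s),$$

where empty $B_s$ contribute nothing. This is the truncation derived in Section 4.1 of JS and used in the proof of their Lemma 3. (The product in their displayed definition is indexed differently, which we take to be a misprint.)

The coefficients above sum to $1-w_{t+1}$, where the *missing weight* $w_{t+1}$ is $\prod_{s\in Q_t}(1-\alpha_s)$ if $1\notin Q_t$, and $0$ otherwise. Put $w_1=0$.

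**Observation 3.** *With $d_t=w_{t+1}-(1-\alpha_t)w_t$, we have*

$$\mathcal C_{t+1}=\mathcal C_t+\alpha_t(cm(B_t)-\mathcal C_t)-d_tz_t,\tag{1}$$

*where $z_t$ is a convex combination of the vectors discarded in iteration $t$. Both $d_t$ and $z_t$ are determined by the past and $b_t$, and $d_t=0$ if $b_t=0$. Moreover $0\le d_t\le w_{t+1}\le\delta$. If $b_s\le b/3$ for all $s\le t$, then $w_{t+1}\le\delta^{1.05}$.*

*Proof.* The left end of $Q_t$ never decreases, and it does not move when $b_t=0$. Comparing coefficients gives (1) with $d_t\ge0$. Since $1-\alpha_s\le e^{-\lambda b_s/b}$, we get $w_{t+1}\le\delta$. Finally, $\Lambda$ is convex in $\sqrt p$, so $\Lambda(p)\ge\Lambda(1/3)>1.05\lambda$ for $p\le1/3$. ∎

## 4 Cost guarantee

This section proves part (1) of Theorem 1. Scale so that $\gamma=1$. Every center has norm at most $1$, so every cost is at most $4$. We may therefore assume $\tau>2b$.

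**Lemma 4.** *If $U\sim\mathrm{Bin}(b,p)$ and $\alpha=\sqrt{U/b}$, then $E[(p/\alpha)\mathbf 1_{U>0}]\le\sqrt2\,E[\alpha]$.*

*Proof.* With $U'\sim\mathrm{Bin}(b-1,p)$,

$$bp\,E[U^{-1/2}\mathbf 1_{U>0}]\le\sqrt2\,bp\,E[(U+1)^{-1/2}]\le\sqrt2\,bp\,E[(U'+1)^{-1/2}]=\sqrt2\,E[\sqrt U].$$

Divide by $\sqrt b$. ∎

**One iteration.** Suppose the cell of a center holds a fraction $p$ of $X$ and has mean $\mu$. Condition on the past and on $b_t>0$. Then $cm(B_t)$ has mean $\mu$ and variance at most $1/b_t$. By (1) and convexity,

$$E\|\mathcal C_{t+1}-\mu\|^2\le\|(1-\alpha_t)(\mathcal C_t-\mu)-d_tz_t\|^2+\frac1b\le\|\mathcal C_t-\mu\|^2+\frac{d_t^2}{\alpha_t}+\frac1b.$$

The cost of serving this cell from a point $C$ is a constant plus $p\|C-\mu\|^2$, and reassigning points only lowers the cost. So the expected increase in iteration $t$ is at most $1/b$ plus the sum over the centers of $E[(p\,d_t^2/\alpha_t)\mathbf 1_{b_t>0}]$.

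**Summing without a dependence on $k$.** For each center, cut time into *epochs*. An epoch ends as soon as the center has received at least $b$ points in it, so it holds fewer than $2b$ points. Nothing is discarded in the first epoch.

For $t$ in a later epoch, let $\pi_t$ be the product of $1-\alpha_s$ over the iterations $s<t$ of that epoch. If $w_{t+1}>0$, then $Q_t$ contains these iterations, and its part before the epoch holds more than $\tau-2b$ points. Thus $d_t\le e^{2\lambda}\delta\pi_t$. Since $\pi_t\le1$ is determined by the past, Lemma 4 gives

$$E[(p\,d_t^2/\alpha_t)\mathbf 1_{b_t>0}\mid\text{past}]\le\sqrt2e^{4\lambda}\delta^2\,E[\pi_t\alpha_t\mid\text{past}].$$

Within an epoch, $\sum_t\pi_t\alpha_t$ telescopes to at most $1$. Every later epoch follows a completed one, and all centers together complete at most $T$ epochs. The total expected increase is therefore at most $T/b+\sqrt2e^{4\lambda}T\delta^2$. ∎

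## 5 Our construction

We describe the data as a probability measure $\nu$ on Euclidean space, and pass to a finite dataset at the end. The feature map is $\phi(x)=x-x_0$, for a point $x_0$ chosen below. We use the coordinates $x$, so the last term of (1) becomes $-d_t(z_t-x_0)$.

The *cost* of a signed measure $\mu$ is $\int\min_j\|x-\mathcal C^j\|^2d\mu$. Its *pull* on center $j$ is

$$G_\mu^j=\int_{\text{cell }j}(x-\mathcal C^j)\,d\mu.$$

When ties have measure zero, this is $-\frac12$ times the gradient of the cost in $\mathcal C^j$. The middle term of (1) equals $G_B/\sqrt{b_t/b}$, where $G_B$ is the pull of the empirical measure of the batch.

**Constants.** We fix constants in the following order:

- a large radius $R\ge4$;
- small $\zeta,\sigma>0$;
- a small $a_*>0$;
- a large $K_0$;
- a small $\eta_0>0$.

Until the appendix we assume $\eta\le\eta_0$, and $o(\cdot)$ refers to $\eta\to0$. Constants in $O(\cdot)$ may depend on $R$ but not on the later choices. Constants in $O_*(\cdot)$ do not depend on $R$ either.

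### 5.1 Wheels

A wheel is a part of the data whose two centers can rotate at no cost. It has masses $p_+,p_-$ with $1\le p_+/p_-\le3$, and it is *balanced* if they are equal. Put

$$m=p_++p_-,\quad r_\pm=\frac{p_\mp}m,\quad h_\pm=\sqrt{1-r_\pm^2},\quad S=p_+r_+=p_-r_-,\quad I=\sum_\pm\sqrt{p_\pm}\,r_\pm^2.$$

Then $I=\Theta(\sqrt m)$, and $I=\sqrt{m/8}$ for a balanced wheel.

The wheel occupies its own block $\mathbb R^2\times\mathbb R\times\mathbb R$ of coordinates. Write $u(\psi)=(\cos\psi,\sin\psi)$, and let $g=(0,0,1)$ be the hub. The wheel consists of:

- the circle $(Ru(\psi),0,1)$, with density $\frac S{2R}d\psi$;
- two atoms, of masses $p'_\pm=p_\pm-\frac{\pi S}{2R}\ge0.7p_\pm$, at $(0,\pm p_\pm h_\pm/p'_\pm,1)$.

Its two centers $\mathcal C^\pm$ are *at rest* if, for some $\theta$, they equal

$$\Gamma^\pm(\theta)=(\pm r_\pm u(\theta),\pm h_\pm,1).$$

On pairs of vectors we use the norm $\|v\|_*^2=\sum_\pm\sqrt{p_\pm/m}\,\|v^\pm\|^2$, in which $\Gamma=(\Gamma^+,\Gamma^-)$ is a round circle. The *deviation* $D$ of a pair of centers is its distance from $\Gamma$. Its *phase* $\theta$ is the parameter of the nearest point of $\Gamma$. Phases will change by small steps, and we track them as real numbers. A dot denotes the derivative in $\theta$.

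**Lemma 5.** *Suppose the wheel is served by its own two centers, and $D$ is small enough.*

*(a) The cell of $\mathcal C^+$ meets the circle in an arc $|\psi-\vartheta|\le\beta$, where $\vartheta=\theta+O(D)$ and $|\beta-\pi/2|\le3D/R$. For a balanced wheel, $\vartheta=\theta$.*

*(b) Let $G^\pm$ be the pulls of the wheel, and move $\mathcal C^\pm$ by $G^\pm/\sqrt{p_\pm}+e^\pm$, with $e$ small enough. The new deviation and phase satisfy*

$$D'\le(1-\sqrt m/3)D+\|e\|_*,$$

$$\theta'-\theta=\frac1I\sum_\pm\sqrt{p_\pm}\langle e^\pm,\dot\Gamma^\pm(\theta)\rangle+O\big(\sqrt mD^2+D\|e\|_*+\|e\|_*^2\big).$$

*Proof.* Let $v=\mathcal C-\Gamma(\theta)$ and define

$$\varphi_1(v)=\langle v^+-v^-,(\dot u(\theta),0,0)\rangle,\qquad\varphi_2(v)=\langle v^+,\Gamma^+-g\rangle-\langle v^-,\Gamma^--g\rangle.$$

Let $q\,u(\vartheta)$, with $q>0$, be the component of $\mathcal C^+-\mathcal C^-$ in the plane of the wheel. Then $q=1+O(D)$ and $\vartheta=\theta+\varphi_1(v)+O(D^2)$. The bisector of the two centers gives

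$$Rq\cos\beta=\tfrac12\big(\|\mathcal C^+-g\|^2-\|\mathcal C^--g\|^2\big)=\varphi_2(v)+O(D^2),$$

and $|\varphi_2(v)|\le2D$. For a balanced wheel, the phase maximizes $\langle q\,u(\vartheta),u(\theta)\rangle$. This proves (a).

Each atom lies in the cell of the center with the same sign. Integrating over the two arcs gives

$$G^\pm=\pm\big(S\sin\beta\;u(\vartheta),\,p_\pm h_\pm,\,0\big)-\Big(p_\pm\pm\frac SR\big(\beta-\tfrac\pi2\big)\Big)(\mathcal C^\pm-g).$$

This vanishes at rest. Expanding it, $G=-\mathsf Hv+O(mD^2)$, where $\mathsf H$ is symmetric with quadratic form

$$\sum_\pm p_\pm\|v^\pm\|^2-S\varphi_1(v)^2-SR^{-2}\varphi_2(v)^2.$$

Since $S/p_++S/p_-=1$, the functionals $\sqrt S\varphi_1$ and $\sqrt S\varphi_2$ are orthonormal with respect to the form $\sum p_\pm\|v^\pm\|^2$. So $\mathsf H$ is positive semidefinite with a one-dimensional kernel, which is spanned by $\dot\Gamma$. Its form is at most $m\|v\|_*^2$ everywhere. On the hyperplane $\varphi_1=0$ it is at least $\frac{15}{16}\sum p_\pm\|v^\pm\|^2\ge\frac{15}{32}m\|v\|_*^2$.

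The operator $(\mathsf Lv)^\pm=(\mathsf Hv)^\pm/\sqrt{p_\pm}$ is self-adjoint for $\|\cdot\|_*$, and its form is that of $\mathsf H$ divided by $\sqrt m$. By the min-max principle, its nonzero eigenvalues lie in $[\frac{15}{32}\sqrt m,\sqrt m]$. The vector $v$ is orthogonal to $\dot\Gamma$, so

$$D'\le\|v-\mathsf Lv\|_*+O(\sqrt mD^2)+\|e\|_*\le(1-\sqrt m/3)D+\|e\|_*.$$

Along the step, the gradient of the phase is $\dot\Gamma/\|\dot\Gamma\|_*^2+O(D+\|e\|_*)$. The step has length $O(\sqrt mD+\|e\|_*)$, and $\mathsf Lv$ is orthogonal to $\dot\Gamma$. As $\|\dot\Gamma\|_*^2=I/\sqrt m$, the formula for $\theta'-\theta$ follows. ∎

We call $\sum_\pm\langle G_\mu^\pm,\dot\Gamma^\pm(\theta)\rangle$ the *torque* of $\mu$ on the wheel.

### 5.2 The gear train

We use wheels $0,1,\dots,M$ in orthogonal blocks, with phases $\theta_0,\dots,\theta_M$. Wheel $0$ is the *motor*, described in Section 5.3. Let

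$$a_i=2^i\zeta\eta,\qquad\text{where we require }a_{M+1}\le a_*.$$

For $i\ge1$, wheel $i$ is balanced and has mass $m=\sqrt{a_i}$. We add three kinds of data.

**Links.** Link $i\in[M]$ has mass $2^{11}a_i$. Draw $\psi$ uniformly from $[0,2\pi]$ and, independently, $s$ with density $2s$ on $[0,1]$. A point of the link has components

$$\Big(\frac{u(2\psi)}{8r_+},\frac{5}{2h_+},0\Big)\text{ in block }i-1,\qquad\Big(-\frac{u(\psi)}{8r_+},\frac{2+s}{h_+},0\Big)\text{ in block }i,$$

where each block uses its own $r_+,h_+$. The *lag* of the link is $\ell_i=\theta_{i-1}-2\theta_i$.

**The load.** This is an atom of mass $\sigma a_{M+1}$ at $((0,-2),4,0)$ in block $M$.

**The ballast.** The mass left over at the end of the construction is placed at $\sqrt2$ times a new basis vector. It has its own center, which is at rest when it equals this point.

Initially all $k=2M+3$ centers are at rest, with all phases zero.

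At rest every center has squared norm $2$, so a point goes to the center with which it has the largest inner product. Each wheel and the ballast are then served by their own centers. Link $i$ is served by the $+$ centers of wheels $i-1$ and $i$, and the load by the $+$ center of wheel $M$. All other centers lose by a constant margin, so the same is true when every center is close to rest.

**Lemma 6.** *At rest, the following hold.*

- *Link $i$ has cost $\mathrm{const}-2a_i\cos\ell_i$. Its torques on wheels $i-1$ and $i$ are $-a_i\sin\ell_i$ and $2a_i\sin\ell_i$.*
- *The load has cost $\mathrm{const}+2\sigma a_{M+1}\sin\theta_M$ and torque $-\sigma a_{M+1}\cos\theta_M$.*

*If the wheels involved have small deviations, at most $D$, these formulas hold up to $O(D)$ times the mass of the link or load.*

*Proof.* A link point has inner products $\frac52+\frac18\cos(2\psi-\theta_{i-1})$ and $2+s-\frac18\cos(\psi-\theta_i)$ with its two centers. The mean of the second does not depend on the phases. The maximum of the two exceeds the second by $(Y-s)_+$, where

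$$Y=\tfrac12+\tfrac18\cos(2\psi-\theta_{i-1})+\tfrac18\cos(\psi-\theta_i)\in[\tfrac14,\tfrac34].$$

We have $E_s(Y-s)_+=Y^3/3$. The only term of $E_\psi[Y^3/3]$ that depends on the phases is

$$8^{-3}E_\psi[\cos(2\psi-\theta_{i-1})\cos^2(\psi-\theta_i)]=2^{-11}\cos\ell_i.$$

The load has inner product $2\sqrt3-\sin\theta_M$ with its center. This gives both costs, and the torques are $-\frac12$ times their derivatives. Near rest, the value of $s$ that separates the two cells is a smooth function of the centers and lies in $(0,1)$. So costs and pulls per unit mass are Lipschitz in the centers. ∎

### 5.3 Two motors

We use the motor that corresponds to the larger source of error.

**The sampling motor ($\eta=b^{-1/2}$).** Let $F(y)=(\cos y-\cos2y)/6$. For a standard normal $Z$ and $\omega\ge1$, define the operator $P\chi(y)=E\chi(y+F(y)+\omega Z)$. Although $F$ has mean zero, the Markov chain with this transition operator drifts to the right.

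**Lemma 7.** *There are absolute constants $\omega$ and $J>0$ such that $P^2F\ge J$ everywhere.*

*Proof.* Let a bar denote the average over a period. The function $F$ is even, $|F|\le1/3$, and $\overline{F^2\cos y}=-1/72$. Therefore

$$\overline{\cos(y+F)}=\overline{\cos y\cos F}\ge\frac1{144}-\frac1{24\cdot81}>0.$$

With $q=e^{-\omega^2/2}$ we have $6PF=q\cos(y+F)-q^4\cos(2y+2F)$. Modulo $2\pi$, the density of $\omega Z$ relative to the uniform distribution is $1+2\sum_{n\ge1}q^{n^2}\cos ny=1+O(q)$. Hence

$$P^2F=\overline{PF}+O(q^2)=\frac q6\,\overline{\cos(y+F)}+O(q^2),$$

which is uniformly positive for large $\omega$. ∎

Fix this $\omega$, and let $N=4\lceil\omega\sqrt{b/(4\pi R)}\rceil=\Theta(1/\eta)$. Wheel $0$ has $p_\pm=1/4$, and $x_0=0$. We add *teeth* by multiplying the density of its circle by $1+2F'(N\psi)$. This factor is nonnegative and preserves the total mass. Integration by parts shows that, on any arc, the added signed measure has mass and pull $O_*(1/N)$.

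**The truncation motor ($\eta=\delta$).** Let $W$ be the integer nearest to $\tau/(bp^*)$, so that $W=\Theta(\ln(1/\eta))$. Put $p=\tau/(bW)$ and $\alpha=\sqrt p$. Since $p=p^*+O(1/W)$ and $p^*$ minimizes $\Lambda$,

$$(1-\alpha)^W=e^{-\Lambda(p)\tau/b}=(1+o(1))\eta.\tag{2}$$

Wheel $0$ has $p_+=p-\eta^{3/4}$ and $p_-=1/4$. In its block we put $x_0=((-1,0),0,0)$ and add:

- a *switch*, which is an atom of mass $2\eta^{3/4}$ at $((0,\eta^{1/2}),0,1)$;
- a *counterweight*, which is an atom of mass $p(1-\alpha/2)\eta$ at $((1,0),4,0)$;
- a *cam*, which multiplies the density of the circle by $1+\frac38\alpha\eta\sin2\psi$.

Suppose $D\le\eta^{0.6}$. The switch is served by the motor's centers and has torque $O(\eta^{5/4})$. Once $|\sin\theta|$ exceeds a threshold of order $\eta^{0.1}$, the switch lies in the cell whose sign is that of $\sin\theta$. The counterweight always lies in the $+$ cell.

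At rest, multiplying the density by $1+c\sin2\psi$ gives torque

$$\frac{Sc}2\int_{-\pi/2}^{\pi/2}\sin(2\theta+2x)\sin x\,dx=\frac23Sc\cos2\theta.$$

So the three additions together have torque

$$pr_+\eta\Big(-\big(1-\tfrac\alpha2\big)\sin\theta+\tfrac\alpha4\cos2\theta\Big)+o(\eta).\tag{3}$$

With either motor, the parts other than the ballast have total mass below $1$ when $a_*$ and $\eta_0$ are small. This completes the definition of $\nu$. Its support is bounded by $O(1)$, so $\gamma=O(1)$.

## 6 Ascent guarantee

This section proves part (2) of Theorem 1 for $\eta\le\eta_0$. We assume $K_0/\eta\le T\le\eta^{-2}$.

**Section preliminaries.** Let $\bar\eta=\eta^{0.99}$, so that $\bar\eta\le a_i^{0.98}$ for all $i\ge1$. Define the tolerances $\kappa_0=\eta^{0.6}$ and $\kappa_i=a_i^{0.4}$ for $i\ge1$.

For the two centers of a wheel, let $\xi^\pm=(G_B^\pm-G_\nu^\pm)/\sqrt{p_\pm}$. Given the past, $\xi$ has mean zero. An iteration is *typical* if, for both centers of every wheel,

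$$\|\xi^\pm\|\le\bar\eta,\qquad|b_t^\pm/b-\nu(\text{cell}^\pm)|\le\sqrt{p_\pm}\,\bar\eta.$$

Let $\mathcal E$ be the event that all $T$ iterations are typical. Every martingale below is stopped after the first atypical iteration. We repeatedly use Chebyshev's inequality in the following form: a sum of $T$ martingale differences with conditional variances $O(1)$ is $o(T)$ with probability $1-o(1)$. We write $\Delta$ for the change in one iteration.

**Proof outline.** We first show that the wheels stay close to rest, so that only their phases matter. Next we show that the links never slip, so wheel $M$ turns $2^M$ times more slowly than the motor. Finally we show that the motor turns at speed $\Theta(\eta)$. With $2^M\approx\eta T$, wheel $M$ then turns through a constant angle against a load of mass about $\eta^2T$.

**Lemma 8.** *We have $\Pr[\mathcal E]\ge1-\eta^2$. On $\mathcal E$, wheel $i$ always has deviation at most $\kappa_i$. Its centers move as in Lemma 5(b), with*

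$$e^\pm=G^\pm_{\mathrm{ext}}/\sqrt{p_\pm}+\xi^\pm-d^\pm(z^\pm-x_0)+O(\sqrt m\kappa_i^2),\tag{4}$$

*where $\mathrm{ext}$ denotes $\nu$ minus the wheel of Section 5.1. Its phase satisfies*

$$I\,\Delta\theta_i=(\text{torque of ext})+\sum_\pm\sqrt{p_\pm}\big\langle\xi^\pm-d^\pm(z^\pm-x_0),\dot\Gamma^\pm\big\rangle+O(m\kappa_i^2).\tag{5}$$

*Proof.* We use induction on time. The ballast center has received only its own atom, so it is within $O(\eta)$ of rest. Hence the cells are as described in Section 5.

On the two cells of wheel $i$, the measure $\mathrm{ext}$ has mass and pull $O(a_i)$ if $i\ge1$, and $O(\eta^{3/4})$ if $i=0$. So these cells have masses $p_\pm(1+O(\kappa_i))$.

The quantities in the definition of a typical iteration come from averages of $b\ge\eta^{-2}$ independent terms of size $O(1)$ and variance $O(p_\pm)$, where $p_\pm\ge\eta$. Apply Bernstein's inequality to the counts and to each of the logarithmically many coordinates. The iteration is atypical with probability at most $\exp(-\eta^{-0.01})\le\eta^2/T$.

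In a typical iteration, $b_t^\pm/b=p_\pm(1+O(\kappa_i))$ and $G_B^\pm=O(m\kappa_i)$. Replacing $G_B^\pm/\sqrt{b_t^\pm/b}$ by $G_B^\pm/\sqrt{p_\pm}$ in (1) therefore gives (4).

For $i\ge1$ we obtain $\|e\|_*=O(a_i^{0.75})$, whereas $\sqrt m\kappa_i=a_i^{0.65}$. For $i=0$ we obtain $\|e\|_*=O(\eta^{0.75})$, whereas $\sqrt m\kappa_0=\Theta(\eta^{0.6})$. In both cases $\|e\|_*\le\sqrt m\kappa_i/3$. Lemma 5(b) now preserves the bound on the deviation and gives (5). ∎

In particular, on $\mathcal E$ both motors satisfy $|\Delta\theta_0|=O(\bar\eta)$.

**Lemma 9.** *On $\mathcal E$, we have $|\theta_M-2^{-M}\theta_0|\le4\sigma$ at all times.*

*Proof.* Put $s_i=\sin\ell_i$ for $i\le M$, and $s_{M+1}=\sigma\cos\theta_M$. By (5) and Lemma 6,

$$\Delta\theta_i=\sqrt{32}\,a_i^{3/4}(s_i-s_{i+1})+O(a_i^{0.98})\qquad(1\le i\le M).\tag{6}$$

Let $\sigma_i=2\sigma-a_i^{1/8}$. For small $a_*$ we have $\sigma_i\in[\sigma,2\sigma]$ for all $i\le M+1$, so $|s_{M+1}|\le\sigma_{M+1}$. We claim that the inequalities $|\ell_i|\le\arcsin\sigma_i$, for $i\in[M]$, are jointly preserved by an iteration.

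An iteration changes $\ell_i$ by $O(a_i^{3/4})$, which is much less than $\sigma$. It thus suffices to show that $\ell_i$ moves inward whenever it is this close to an end of its interval. The two ends are symmetric, so suppose $s_i\ge\sigma_i-O(a_i^{3/4})$. Let $c=\sqrt{32}(2^{1/8}-1)$. Using $s_{i+1}\le\sigma_{i+1}$ and $s_{i-1}\le\sigma_{i-1}$ in (6), we get

$$\Delta\theta_i\ge c\,a_i^{7/8}-O(a_i^{0.98}),\qquad\Delta\theta_{i-1}\le c\,a_i^{7/8}+O(a_i^{0.98}).$$

For $i=1$, the second inequality follows instead from $|\Delta\theta_0|=O(\bar\eta)$. Hence $\Delta\ell_i=\Delta\theta_{i-1}-2\Delta\theta_i<0$, which proves the claim. Finally,

$$|\theta_M-2^{-M}\theta_0|\le\sum_{i=1}^M2^{i-1-M}|\ell_i|\le\arcsin2\sigma\le4\sigma.\qquad∎$$

**Lemma 10.** *For large enough $R$ there are constants $0<c_1\le c_2$, depending only on $R$, such that the following holds for all small enough $\zeta$. With probability $1-o(1)$, the event $\mathcal E$ occurs and the motor's phase after $T$ iterations lies in $[c_1\eta T,c_2\eta T]$.*

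In the two proofs below we work on $\mathcal E$, and $\theta(t)$ and $D_t$ denote the motor's phase and deviation before iteration $t$. Link $1$ has pull $O(\zeta\eta)$ whatever the other wheels do.

*Proof for the sampling motor.* Here $S=1/8$ and $I=1/4$. By Observation 3, $d^\pm\le\delta^{1.05}=o(\eta)$. Put $y_t=N\theta(t)$.

Integrating by parts over the two arcs, the torque of the teeth is

$$\frac SN\big(F(y_t+N\beta)+F(y_t-N\beta)\big)+o(1/N).$$

Since $4$ divides $N$, Lemma 5(a) shows that $N\beta$ is within $3ND_t/R$ of a multiple of $2\pi$. So (5) becomes

$$y_{t+1}=y_t+F(y_t)+Z_t+\varepsilon_t,\qquad|\varepsilon_t|\le O_*(ND_t/R)+O(\zeta)+o(1),\tag{7}$$

where $Z_t$ is the contribution of $\xi$.

Explicitly, $Z_t=\frac{2N}b\sum_x(\Xi(x)-E\Xi)$, summed over the batch. Here $\Xi(x)=\pm\langle x-\mathcal C^\pm,(\dot u(\theta),0,0)\rangle$ on the motor's two cells, and $\Xi=0$ elsewhere. This function is $O(1)$, and $E\Xi=o(1)$. Up to $o(1)$, only the unmodified circle contributes to $E\Xi^2$, and it contributes $\pi SR/2=\pi R/16$. By the choice of $N$, the variable $Z_t$ has conditional mean zero and variance $\omega^2+o(1)$. By the Berry–Esseen theorem, its conditional law tends to that of $\omega Z$, uniformly over the past.

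We next bound the errors $\varepsilon_t$. The circle has mass $O_*(1/R)$, so $E[\|\xi\|_*^2\mid\text{past}]=O_*(R/b)=O_*(N^{-2})$. Hence $\sum_tN\|\xi_t\|_*=O_*(T)$ with probability $1-o(1)$. For small $\zeta$, the other terms of (4) are $O_*(1/N)$. Summing the recursion for $D$ in Lemma 5(b) gives $\sum_tND_t=O_*(T)$, and so

$$\sum_t|\varepsilon_t|\le\big(O_*(1/R)+O(\zeta)+o(1)\big)T.$$

Let $\chi=F+PF$, so that $F=P^2F+\chi-P\chi$. The function $\chi$ is bounded and Lipschitz with absolute constants. Replace $\chi(y_{t+1})$ by $\chi(y_t+F(y_t)+Z_t)$, whose conditional mean is $P\chi(y_t)+o(1)$. This shows that $\chi(y_{t+1})-P\chi(y_t)$ is a bounded martingale difference plus $O_*(|\varepsilon_t|)+o(1)$. Summing (7) and telescoping, with probability $1-o(1)$,

$$\Big|y_{T+1}-\sum_{t\le T}P^2F(y_t)\Big|\le\big(O_*(1/R)+O(\zeta)+o(1)\big)T\le JT/2.$$

By Lemma 7, $J\le P^2F\le1/3$. So $JT/2\le N\theta(T+1)\le T$, and $N=\Theta(1/\eta)$. ∎

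*Proof for the truncation motor.* Truncation pulls $\mathcal C^+$ toward $x_0$. This advances the phase on one half of a turn and opposes it on the other. The switch makes the window shorter, and so the pull stronger, on the favorable half.

By (4), $\|e\|_*=O_*(\eta^{3/4})$, so Lemma 5(b) gives $D_t=O_*(\eta^{3/4})$. By Lemma 5(a), the movement of the arc changes the mass of the $+$ cell by $O_*(\eta^{3/4}/R^2)$. For large $R$ this is at most $\eta^{3/4}/2$. Sampling, the link, the cam and the counterweight together contribute $O(\bar\eta)$. It follows that

$$\tfrac13\eta^{3/4}\le|b_t^+/b-p|\le2\eta^{3/4},$$

and that $b_t^+/b>p$ exactly when the switch is in the $+$ cell.

Recall that $\tau=Wpb$ and $W\eta^{3/4}=o(1)$. After the first $W+2$ iterations, $\mathcal C^+$ is therefore truncated, with a window of $W$ or $W+1$ batches. The window has $W$ batches if the switch spent the last $W$ iterations in the $+$ cell, and $W+1$ batches if it spent them in the $-$ cell. By (2), the missing weight is $(1+o(1))\eta$ for a window of $W$ batches and $(1+o(1))(1-\alpha)\eta$ for a window of $W+1$ batches.

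Within a window the phase changes by $O(W\bar\eta)=o(1)$. So the sign of $\sin\theta(t)$ determines the window length, unless $\sin\theta(t)=o(1)$. In every case, for $t>W+2$,

$$w_t\sin\theta(t)=\eta\Big(\big(1-\tfrac\alpha2\big)\sin\theta(t)+\tfrac\alpha2|\sin\theta(t)|\Big)+o(\eta).\tag{8}$$

Each batch mean of the $+$ cell is within $o(1)$ of the center at that time, because $G_B^+=o(1)$. Thus $z_t^+=\Gamma^+(\theta(t))+o(1)$. We also have $\langle\Gamma^+,\dot\Gamma^+\rangle=0$ and $\langle x_0,\dot\Gamma^+\rangle=r_+\sin\theta$, while $d^-=o(\eta)$ by Observation 3. The truncation terms in (5) therefore equal

$$\alpha r_+d_t^+\sin\theta(t)+o(\eta)=pr_+w_t\sin\theta(t)+\alpha r_+(w_{t+1}-w_t)\sin\theta(t)+o(\eta).$$

Summation by parts gives $\sum_t(w_{t+1}-w_t)\sin\theta(t)=O(\eta+T\eta\bar\eta)=o(\eta T)$. Using (8) for the first $W+2$ iterations as well introduces an error of $O(W\eta)=o(\eta T)$. The terms containing $\xi$ are martingale differences of variance $O(1/b)=O(\eta^2)$, so they sum to $o(\eta T)$ with probability $1-o(1)$.

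Now sum (5), using (3) and (8). The multiples of $\sin\theta(t)$ cancel, leaving

$$I\,\theta(T+1)=\alpha^3r_+\eta\sum_{t\le T}\Big(\tfrac12|\sin\theta(t)|+\tfrac14\cos2\theta(t)\Big)+\big(O(\zeta)+o(1)\big)\eta T.$$

With $x=|\sin\theta(t)|$, each summand is $\frac14+\frac12(x-x^2)\in[\frac14,\frac38]$. Since $I,\alpha,r_+=\Theta(1)$, the lemma follows. ∎

**Putting everything together.** Take $\sigma=c_1/(16c_2)$, and choose $M$ with $2^{M-1}<c_2\eta T\le2^M$. Then

$$2\zeta c_2\,\eta^2T\le a_{M+1}\le4\zeta c_2\,\eta^2T.$$

Since Loss is nondecreasing in $T$, we may assume that $\eta^2T$ is at most a small constant, which ensures $a_{M+1}\le a_*$.

On $\mathcal E$, we compare the final cost with the initial cost one part at a time.

- The cost of a wheel is constant on $\Gamma$ and has zero gradient there. It changes by $O(m\kappa_i^2)$, which is $O(a_i^{1.3})$ for $i\ge1$ and $o(\eta)$ for $i=0$.
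- Each link starts at lag zero. By Lemma 6, its cost falls by at most $O(a_i^{1.4})$.
- The teeth have cost $O(1/N)=O(\eta)$, by integration by parts. The cam and the counterweight have cost $O(\eta)$. The cost of the switch changes by $O(\eta^{5/4})$.
- The ballast starts at cost zero, so its cost cannot fall.

Adding the load, we obtain

$$f_\nu(\mathcal C_{T+1})-f_\nu(\mathcal C_1)\ge2\sigma a_{M+1}\sin\theta_M-O(a_{M+1}^{1.3})-O(\eta).$$

By Lemmas 9 and 10, $4\sigma\le\theta_M\le5/4$ with probability $1-o(1)$. The complement of $\mathcal E$ has probability at most $\eta^2$, and costs are always $O(1)$. So the expected increase is at least

$$a_{M+1}\big(2\sigma\sin4\sigma-O(a_*^{0.3})-o(1)\big)-O(\eta).$$

We have $a_{M+1}\ge2\zeta c_2K_0\eta$. For small $a_*$ and large $K_0$, the expected increase is therefore at least a positive constant times $\eta^2T$. Both $k$ and the dimension are $O(M)=O(\log(\eta T))$.

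**A finite dataset.** Let $X$ consist of the $k$ initial centers and $n$ independent samples from $\nu$, and let $n\to\infty$. With probability tending to $1$, the $Tb$ indices drawn by the algorithm are distinct and avoid the $k$ added points. Given such indices, the drawn points are independent samples from $\nu$, and the other $n-Tb$ samples are independent of the output. Hence the expected increase of $f_X$, averaged over $X$, tends to that of $f_\nu$. Some finite $X$ achieves at least half of it. Translating $X$ by $-x_0$ gives an instance for the linear kernel.

The remaining case $\eta>\eta_0$ is in Appendix A, and it completes the proof of Theorem 1. ∎

## A Omitted proofs

**Proof of Theorem 1(2) for $\eta>\eta_0$.** We need a loss of $\Omega(1)$. Let $b_0\ge\eta_0^{-2}$ be a large constant.

If $b\le b_0$, take $X=(-1,1)$, $k=1$ and initial center $0$. The first iteration raises the expected cost by $1/b$.

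If $b>b_0$, then $\eta=\delta>\eta_0$, so $W=\lceil3\tau/b\rceil$ is bounded by a constant depending only on $\eta_0$. Also $T\ge K_0e^{\lambda\tau/b}\ge W+1$. Take two orthonormal points, which are also the initial centers. With probability at least $1/2$, each of the first $W+1$ batches contains between $b/3$ and $2b/3$ copies of each point. Each center then remains a positive multiple of its own point and receives only that point. After $W+1$ iterations both centers are truncated, with missing weight at least $(1-\sqrt{2/3})^W$. The cost has risen from $0$ to $\Omega(1)$. ∎

**Proof of Theorem 2.** Take orthonormal points $x_1,x_2,x_3$. Give $x_1$ a rational frequency within $\epsilon/100$ of $p^*$, give $x_3$ frequency $1/10$, and give $x_2$ the rest. The initial centers are $x_1$, $x_2$ and $(3x_3+x_2)/4$, so the initial cost is $1/80$.

By Hoeffding's inequality, with probability at least $1-\epsilon$, all frequencies in the first $\lceil1/\epsilon\rceil$ batches are within $\epsilon/100$ of their means. We assume this event.

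By induction, center $j$ receives exactly the copies of $x_j$. Indeed, it either equals $(1-w)x_j$ with $0\le w\le0.7$, or it is center $3$ and lies between its initial position and $x_3$. Batch costs are thus within $3\epsilon/100$ of true costs. Every iteration that does not stop lowers $f_X$ by at least $\epsilon/2$, so both algorithms stop within the batches considered.

Before any truncation, an iteration multiplies $\|\mathcal C^3-x_3\|^2$ by a factor in $[4/9,1/2]$. Its improvement on the batch is then at least the remaining batch cost. Hence the untruncated algorithm returns cost at most $2\epsilon$.

Center $1$ receives the most points in every batch, so no center is truncated before it. It is first truncated in some iteration $t_1\le2\tau/b+2$. Each earlier iteration improves the batch cost by $\Omega((4/9)^{2\tau/b})=\Omega(\delta^2)$, which exceeds $\epsilon$ for large $K_1$. So the truncated algorithm does not stop before iteration $t_1$. It returns $\mathcal C^1=(1-w)x_1$ with

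$$w\ge\big(1-\sqrt{p^*+\epsilon}\big)^{\frac{\tau}{b(p^*-\epsilon)}+1}=\Omega(\delta),$$

where we used that $\delta^2\ge\epsilon$ implies $\epsilon\tau/b=O(1)$. The copies of $x_1$ alone then cost $\Omega(\delta^2)$. ∎
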